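\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\can}[2]{\langle\!\langle #1:#2\rangle\!\rangle}
\newcommand{\dual}[2]{\llbracket #1:#2\rrbracket}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\X}{\s{X}\,}
\newcommand{\F}{\s{F}\,}
\newcommand{\G}{\s{G}\,}
\newcommand{\AG}{\s{AG}\,}
\newcommand{\U}{\mathbin{\s{U}}}
\newcommand{\R}{\mathbin{\s{R}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Pre}{\s{Pre}}
\newcommand{\Op}{\s{Op}}
\newcommand{\Good}{\s{Good}}
\newcommand{\tp}{\s{tp}}
\newcommand{\ET}{\textsc{ExpTime}}
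\newcommand{\NET}{\textsc{NExpTime}}
\newcommand{\coNET}{\textsc{coNExpTime}}
\newcommand{\EET}{\textsc{2ExpTime}}

\title{ATL With Disjunctive Explicit Strategies:\\ The Cost of Choosing Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating-time temporal logic (ATL) with disjunctive explicit
strategies can restrict some opponents of a coalition to a finite set of
named strategies. Humml, Schr\"oder and Pattinson show that
satisfiability is in \ET{} when these opponents pick from the set afresh
in every step, provided that disjunction is not used in grand coalition
modalities. We study the other reading, which they mention and set
aside: the opponents pick once, at the start of the play. Keeping their
finite structures and history-free strategies, we show that the bound
then fails. Under their syntactic restriction, satisfiability is
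\EET-hard with five agents, and hence not in \ET. Without the
restriction, it is undecidable with two agents. If the restriction is
kept and negated until goals under a proper disjunction are also
forbidden, then satisfiability is \coNET-complete for three or more
agents. The lower bounds use disjunction to force plays to meet or to
return to their origin. The upper bound uses Ramsey's theorem to obtain
exponentially long certificates of unsatisfiability.
\end{abstract}

\section{Introduction}

\emph{Alternating-time temporal logic (ATL)}~\cite{AHK} describes the
goals that a coalition of agents can enforce against arbitrary
opponents. In \emph{ATL with explicit strategies (ATLES)}~\cite{WHW},
some opponents can be committed to named strategies. Humml, Schr\"oder
and Pattinson~\cite{HSP} allow commitments to a finite \emph{set}~$O$ of
named joint strategies. They prove that satisfiability stays in \ET,
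even in the corresponding $\mu$-calculus, the AMCDES. Their syntax has
one restriction: if $|O|>1$, then some agent must be neither in the
coalition nor committed.

A commitment to a set of strategies can be read in two ways. Under the
\emph{stepwise} reading, the committed agents pick a member of~$O$ in
every round. Under the \emph{persistent} reading, they pick one member
at the start and keep to it. The second reading fits, for example, a
client that has to work with a server running one of several known
protocol versions. Both readings are discussed in
\cite[Section~2]{HSP}, where the stepwise one is adopted on the strength
of an example about rock-paper-scissors. The complexity of the
persistent reading is not examined there.

We show that the \ET{} bound depends on this choice. We keep the finite
structures and history-free strategies of~\cite{HSP}, and use only the
temporal operators of ATL (with release), without general fixpoints. For
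the persistent reading we prove the following.
\begin{enumerate}
\item Under the syntactic restriction of~\cite{HSP}, satisfiability is
  \EET-hard, with five agents and an unbounded supply of strategy names
  (Theorem~\ref{thm:2exp}). So it is unconditionally outside \ET.
\item Without that restriction, satisfiability is undecidable, with two
  agents, binary disjunction, and only next-step and safety goals
  (Theorem~\ref{thm:undec}).
\item Under the restriction, and if no until goal with $|O|>1$ occurs
  negatively, satisfiability is \coNET-complete for three or more agents
  (Theorem~\ref{thm:tame}). One binary disjunction suffices for
  hardness.
\end{enumerate}
The third case includes history-free ATLES and all formulae obeying the
restriction that use disjunction only for next-step and safety goals.
For such goals, the restriction of~\cite{HSP} thus separates a decidable
logic from an undecidable one. Note that in the third case it is
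\emph{validity} that is in \NET.

\paragraph{Related Work}
Opponents or environments with a hidden, fixed type appear in
multiple-environment Markov decision processes~\cite{RS}, in capacity
ATL~\cite{BMLL}, and in the games of Asta and Avni~\cite{AA}. That work
is about analysing a given system; we know of no satisfiability results
for the persistent reading. The closest lower bound is due to
Laroussinie and Markey~\cite[Theorem~14]{LM}, who prove undecidability of
ATL with strategy contexts over history-free strategies. We share with
them the idea that such strategies reveal the identity of states. Their
logic keeps quantified strategies in force under further quantifiers,
which ours cannot do. The clause gadget in Lemma~\ref{lem:conexp} is of
the kind familiar from ATL with imperfect recall~\cite{Sch}, and the
return test in Section~\ref{sec:reach} resembles the spy points of
hybrid logic~\cite{BS}.

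Our upper bound uses type elimination~\cite{Pra}, breakpoints~\cite{MH},
and moves that act as votes~\cite{GD}. The passage to order-invariant
solutions by Ramsey's theorem is taken from infinite-domain constraint
satisfaction~\cite{BPT,KKOT}.

\paragraph{Organization}
Section~\ref{sec:logic} defines the logic. Section~\ref{sec:safety}
proves the two lower bounds that need only safety goals, and
Section~\ref{sec:reach} proves \EET-hardness. Section~\ref{sec:tame}
gives the \coNET{} upper bound.

\section{ATL With Persistent Strategy Disjunction}\label{sec:logic}

We assume a countably infinite set of atoms, a finite set~$\Sigma$ of
agents, and for each agent~$j$ a countably infinite set~$M_j$ of
\emph{names} (explicit strategies). For $D\subseteq\Sigma$ put
$M_D=\prod_{j\in D}M_j$.

\begin{defn}
\emph{Formulae}~$\phi$ and \emph{goals}~$\psi$ are given by
\begin{align*}
\phi&::=p\mid\neg p\mid\top\mid\bot\mid\phi\land\phi\mid\phi\lor\phi
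 \mid\can CO\psi\mid\dual CO\psi,\\
\psi&::=\X\phi\mid\phi\U\phi\mid\phi\R\phi,
\end{align*}
where $C\subseteq\Sigma$, and $O$ is a finite, non-empty, explicitly
listed subset of~$M_D$ for some~$D$ disjoint from~$C$. Agents outside
$C\cup D$ are \emph{free}. A quantifier is \emph{grand} if it has no
free agent, and \emph{disjunctive} if $|O|>1$. A formula is
\begin{itemize}
\item \emph{admissible} if none of its quantifiers is both grand and
  disjunctive;
\item \emph{tame} if each subformula $\dual CO\psi$ with $|O|>1$ has a
  free agent and a goal of the form $\X\phi$ or $\phi\U\phi'$.
\end{itemize}
\end{defn}

Negation is defined by duality, with $\neg\can CO\psi=\dual CO\neg\psi$.
We put $\F\phi=\top\U\phi$ and $\G\phi=\bot\R\phi$. Admissibility is the
restriction made in~\cite{HSP}. An admissible formula is tame iff it
contains no negation of a disjunctive $\can CO(\phi\U\phi')$.

\begin{defn}[\cite{HSP}]
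A \emph{structure} has a finite set~$W$ of states. At each state~$w$, it
specifies the true atoms, a finite non-empty set of moves for each
agent, an outcome in~$W$ for each joint move of~$\Sigma$, and a move
$\iota^w_j(a)$ of agent~$j$ for each name $a\in M_j$.
\end{defn}

A \emph{strategy}~$\sigma$ for~$C$ assigns a joint move of~$C$ to each
state. So strategies are history-free unless we say otherwise. For
$o\in M_D$, a \emph{$(\sigma,o)$-play} is an infinite sequence
$w_0w_1\dots$ in which each $w_{k+1}$ is the outcome at~$w_k$ of a joint
move extending $\sigma(w_k)$ and $\iota^{w_k}(o)$. Goals are evaluated
on plays as usual, and
\begin{align*}
w\models\can CO\psi&\iff\exists\sigma\;\forall o\in O:\
 \text{every $(\sigma,o)$-play from $w$ satisfies $\psi$},\\
w\models\dual CO\psi&\iff\forall\sigma\;\exists o\in O:\
 \text{some $(\sigma,o)$-play from $w$ satisfies $\psi$}.
\end{align*}
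Satisfiability always refers to these finite structures. For next-step
goals, and for $|O|=1$, the semantics agrees with that of~\cite{HSP}. We
abbreviate
\[
\Box_o\phi=\can{\emptyset}{\{o\}}\X\phi,\qquad
\Box\phi=\Box_{()}\phi,\qquad
\AG\phi=\can{\emptyset}{\{()\}}\G\phi,
\]
where $()$ is the empty tuple. When we build a model of a formula, names
that do not occur in it are interpreted arbitrarily. A \emph{sink} is a
state whose only successor is itself.

\begin{example}\label{ex:meet}
Agents $K$ and~$L$ both have the moves $0$ and~$1$. At a state~$w$, the
move~$b$ of~$L$ leads to~$v_b$. At $v_0$ and~$v_1$, the play enters a
good sink if the two moves agree, and a bad sink otherwise. All states
except the bad sink satisfy~$\s{ok}$. With $L$ as the committed agent,
\[
w\models\can K{\{0,1\}}\G\s{ok}\iff v_0\neq v_1,
\]
because $K$ has to play~$b$ at~$v_b$. The negated formula thus forces
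two plays to meet. Under the stepwise reading, $K$ loses in both cases.
\end{example}

Without disjunction, the restriction to history-free strategies of~$C$
has no effect.

\begin{lemma}\label{lem:pos}
If $C$ can enforce~$\psi$ from~$w$ against a single~$o$ by a
history-dependent strategy, then $w\models\can C{\{o\}}\psi$. Moreover,
a grand formula $\dual C{\{o\}}\psi$ is equivalent to
$\can{\emptyset}{\{o\}}\psi$.
\end{lemma}
\begin{proof}
Fix the moves prescribed by~$o$ and the truth values of the arguments
of~$\psi$. What remains is a finite one-step, reachability or safety
game, in which $C$ moves first in each round. Such games are
positionally determined, which gives the first claim. If no agent is
free, then $C$ can produce any given play that follows~$o$ by a
history-dependent strategy. So $\can C{\{o\}}\neg\psi$ holds iff some
such play violates~$\psi$, which gives the second claim.
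\end{proof}

\section{Safety Goals: Forcing Plays to Meet}\label{sec:safety}

A \emph{succinct CNF} is a circuit that maps each $c\in\{0,1\}^d$ to a
non-empty clause over variables named by bit strings. Satisfiability of
succinct CNFs with three literals per clause is
\NET-complete~\cite[Chapter~20]{Pap}. Using one atom per gate, we can
describe the computations of a circuit by a propositional formula of
polynomial size.

\begin{lemma}\label{lem:conexp}
Satisfiability is \coNET-hard for tame admissible formulae over three
agents in which the only disjunctive quantifier occurs in a conjunct
$\neg\can K{\{0,1\}}\G\s{ok}$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a succinct CNF with three literals per clause. We write
these as $(a^j,s^j)$ for $j=0,1,2$, where $(a,s)$ says that variable~$a$
has value~$s$. Let $\s{clause}$ be a propositional formula stating that
the atoms for $a^j$ and~$s^j$ hold an output of the circuit. We use
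further atoms $\s{ok}$ and~$\s{cl}$, and a vector~$a$ of atoms for one
more variable.

The agents are $K$, with names $0,1,2$; $L$, with names $0,1$; and~$N$,
who is always free. In $\Box_{j,b}$, agent $K$ plays~$j$ and $L$
plays~$b$. Let $\s{copy}_{j,b}$ be the conjunction of
$a^j_k\to\Box_{j,b}a_k$ and $\neg a^j_k\to\Box_{j,b}\neg a_k$ over all
bit positions~$k$. Let $\gamma$ be the conjunction of
$\s{ok}\land\s{cl}\land\s{clause}$ and, for all $j$ and~$b$, of
\begin{align*}
s^j\neq b&\ \to\ \Box_{j,b}\AG\s{ok},\\
s^j=b&\ \to\ \s{copy}_{j,b}\land
 \Box_{j,b}(\s{ok}\land\neg\s{cl}\land\Box_{b,b}\AG\s{ok}).
\end{align*}
We claim that
$\chi=\s{ok}\land\Box\gamma\land\neg\can K{\{0,1\}}\G\s{ok}$ is
satisfiable iff $\Phi$ is unsatisfiable.

Suppose that $\eta$ satisfies~$\Phi$ and that
$w_0\models\s{ok}\land\Box\gamma$. At states satisfying
$\s{cl}\land\s{clause}$, let $K$ play some~$j$ with $\eta(a^j)=s^j$.
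Elsewhere let $K$ play $\eta(a)$. Consider a resulting play
$w_0w_1\dots$ against~$b$, in which $K$ plays~$j$ at~$w_1$. If
$s^j\neq b$, then $w_2\models\AG\s{ok}$. Otherwise $w_2$
satisfies~$\s{ok}$ and $K$ plays $\eta(a^j)=b$ there, so
$w_3\models\AG\s{ok}$. Thus $K$ wins, and $w_0\not\models\chi$.

Conversely, take a structure with a root, a state for each clause
number, a state for each variable, a good sink and a bad sink, labelled
in the evident way. Only the bad sink violates~$\s{ok}$. The moves of
$K$ and~$L$ are their names. At the root, $N$ chooses a clause. At a
clause, $(j,b)$ leads to the variable~$a^j$ if $s^j=b$, and to the good
sink otherwise. At a variable, $(j,b)$ leads to the good sink if $j=b$,
and to the bad sink otherwise. The root satisfies
$\s{ok}\land\Box\gamma$.

Suppose that $\sigma$ enforces $\G\s{ok}$ against both $0$ and~$1$, and
plays~$j$ at some clause. Then a $(\sigma,s^j)$-play reaches~$a^j$, so
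$\sigma(a^j)=s^j$. Hence the moves of~$\sigma$ at the variables, with
$2$ read as~$0$, satisfy~$\Phi$. So if $\Phi$ is unsatisfiable, the root
satisfies~$\chi$.
\end{proof}

\paragraph{Model Checking}
For an explicitly given CNF, the structure just built has polynomial
size. So model checking the single formula $\can K{\{0,1\}}\G\s{ok}$ is
NP-hard, with the interpretation of names given. For the stepwise
reading, this problem is in $\mathrm{NP}\cap\mathrm{coNP}$ even for the
full AMCDES~\cite{HSP}.

\medskip
If no agent is free, then a strategy determines one play for each member
of~$O$. Example~\ref{ex:meet} then lets us state equations between
functions on states.

\begin{theorem}\label{thm:undec}
If grand disjunctive quantifiers are allowed, then satisfiability is
undecidable and validity is not recursively enumerable. This holds for
two agents and for formulae built with Boolean connectives from
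$\can CO\s{X}$ and $\can CO\s{G}$ with $|O|\le2$.
\end{theorem}
\begin{proof}
It is undecidable whether a finite set of tiles, with horizontal and
vertical matching relations $H$ and~$V$, tiles some torus
$\Z_p\times\Z_p$~\cite{GK}. We use agents $K$, with names $\s{go},0,1$,
and $L$, with names $0,1$. The atoms are the tiles, and $\s{lev}_l$ and
$\s{ok}_l$ for $l\in\Z_4$. Put
$\chi=\s{lev}_0\land\AG\bigwedge_l(\s{lev}_l\to\gamma_l)$, where
$\gamma_l$ states the following.
\begin{enumerate}
\item No other level atom holds, exactly one tile holds, and
  $\s{ok}_l\land\s{ok}_{l-1}\land\s{ok}_{l-2}$ holds.
\item $\Box_{\s{go},b}\s{lev}_{l+1}$ and $\Box_{b,b}\AG\s{ok}_{l-2}$
  hold for $b=0,1$.
\item The current tile and the tile after $(\s{go},b)$ are related
  by~$H$ if $b\equiv l\pmod2$, and by~$V$ otherwise.
\item $\neg\can K{\{0,1\}}\G\s{ok}_l$ holds.
\end{enumerate}

Let $w_0\models\chi$. On the states that are reachable from~$w_0$ and
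have a level, let $f_b$ be the map taking the outcome of $(\s{go},b)$.
Suppose that $f_0f_0(w)\neq f_1f_1(w)$ for such a state~$w$ of
level~$l$. Let $K$ play~$b$ at $f_bf_b(w)$, and $\s{go}$ elsewhere. The
play against~$b$ visits $w$, $f_b(w)$ and $f_bf_b(w)$, which have levels
$l,l+1,l+2$, and then a state satisfying $\AG\s{ok}_l$. This contradicts
item~4. So $f_0f_0=f_1f_1$.

For $w$ of level~$l$ and $b=l\bmod2$, put $g(w)=f_b(w)$ and
$h(w)=f_{1-b}(w)$. Then $hg(w)=f_bf_b(w)$ and $gh(w)=f_{1-b}f_{1-b}(w)$,
so $g$ and~$h$ commute. By finiteness there is $p\ge1$ with $g^{2p}=g^p$
and $h^{2p}=h^p$. Placing the tile of $g^{p+x}h^{p+y}(w_0)$ at $(x,y)$
tiles $\Z_p\times\Z_p$.

Conversely, take a tiled torus, without loss of generality with side
divisible by~$4$. Its point $(x,y)$ becomes a state of level
$l=(x+y)\bmod4$, carrying its tile and exactly the three $\s{ok}$-atoms
in item~1. The moves are the names. The joint move $(\s{go},b)$ leads to
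$(x+1,y)$ if $b\equiv l\pmod2$, and to $(x,y+1)$ otherwise. The joint
move $(b,b)$ leads to a sink whose only atom is $\s{ok}_{l-2}$, and
$(1-b,b)$ leads to a sink without atoms.

Items 1--3 are clear. To maintain $\s{ok}_l$ from $(x,y)$, agent $K$
must play $\s{go}$ in the first two steps. Both plays then reach
$(x+1,y+1)$. There, $\s{go}$ leads to level $l+3$, where $\s{ok}_l$
fails, and $b$ loses against $1-b$. This proves item~4.

Satisfiability is therefore undecidable. It is recursively enumerable
because structures are finite, so validity is not.
\end{proof}

\section{Reachability Goals: Forcing Plays to Return}\label{sec:reach}

A negated reachability goal can force plays to return to the state~$x$
where they began. A strategy that wins a safety goal on the way back
must then also win from~$x$. We use this to make $x$ store exponentially
many bits.

We first fix a convenient hard problem. A \emph{word} is a map
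$\{0,1\}^n\to\{0,1\}$. Let $\Phi$ be a succinct CNF whose variables form
four copies of $\{0,1\}^n$, so that $\Phi$ is a predicate on four words.
Call $\Phi$ \emph{sustainable} if there is a non-empty set~$Q$ of words
such that for each $q_0\in Q$ there are $q_1,q_2,q_3\in Q$ with
$\Phi(q_0,q_1,q_2,q_3)$.

\begin{lemma}\label{lem:sust}
Sustainability is \EET-hard.
\end{lemma}
\begin{proof}
\EET{} equals alternating exponential space~\cite{CKS}. Take an
alternating one-tape machine that uses exponential space, halts on all
branches, and has two transitions, $0$ and~$1$, in each configuration.
We treat accepting configurations as their own successors. A word codes
a configuration, cell by cell, together with one choice bit. Let $\Phi$
say the following.
\begin{itemize}
\item $q_3$ codes the initial configuration on the given input.
\item No cell of~$q_0$ carries a rejecting state.
\item For $i=1,2$, each cell of~$q_i$ arises from the three
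  corresponding cells of~$q_0$ by the transition named by the choice bit
  of~$q_i$.
\item If a cell of~$q_0$ carries a universal state, then the choice bits
  of $q_1$ and~$q_2$ differ.
\end{itemize}
These are conditions on boundedly many bits each, indexed by tape
positions, so a succinct CNF for them can be built in polynomial time.
If the machine accepts, let $Q$ consist of all codes of the
configurations in an accepting computation tree. Conversely, any
witness~$Q$ contains a code of the initial configuration. Repeatedly
choosing $q_1$ and~$q_2$ then yields a computation tree without
rejecting configurations.
\end{proof}

Fix $\Phi$, with $n\ge1$. An \emph{assignment}~$\eta$ consists of four
words~$\eta_B$, one for each \emph{block} $B\in\Z_4$. The literal
$\lambda=(B,a,\beta)$, of \emph{sign}~$\beta$, says that
$\eta_B(a)=\beta$. For $\kappa\in\Z_4$, let $\Phi_\kappa$ be the CNF
$\Phi(\eta_\kappa,\eta_{\kappa+1},\eta_{\kappa+2},\eta_{\kappa+3})$
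together with all clauses consisting of two complementary literals. We
number its clauses, with repetitions, by $c\in\{0,1\}^d$, where $d\ge1$.

The agents are $P_0,P_1,K,L,N$, and we put $C=\{P_0,P_1,K\}$. Below, $h$
ranges over $\Z_4\cup\{*\}$, and
$H_\kappa=(\Z_4\cup\{*\})\setminus\{\kappa\}$. Agent~$L$ has the names
$\s{chk}$ and $\s{go}_h$. Agent~$K$ has the names $0$, $1$, $\s{quit}$,
$\s{start}_h$, and the elements of the sets
$E_B=\{B\}\times\{1,\dots,n\}\times\{0,1\}$. In $\Box_{e,g}$, agent $K$
plays~$e$ and $L$ plays~$g$. A literal is coded by a set of names,
\[
E(B,a,\beta)=\{(B,k,a_k\oplus\beta)\mid1\le k\le n\}\subseteq E_B.
\]
A code has $n$ elements and $E_B$ has $2n$. So for literals $\lambda_0$
and~$\lambda_1$ of signs $0$ and~$1$,
\begin{equation}\label{eq:cover}
E_B\subseteq E(\lambda_0)\cup E(\lambda_1)\iff
\text{$\lambda_0,\lambda_1$ are complementary literals of block $B$}.
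\end{equation}

We use \emph{sort atoms} $\s{conf}_\kappa$ and $\s{sel}_{\kappa,l}$ for
$0\le l\le d$, and atoms $\s{win}$ and $\s{bad}$. Further atoms hold a
clause number~$c$, a literal~$\lambda$, and gate values. Put
$\chi=\s{conf}_0\land\AG\gamma$, where $\gamma$ says that at most one
sort atom holds and imposes the following conditions.

\smallskip\noindent
At states satisfying $\s{conf}_\kappa$:
\begin{itemize}
\item[(C1)] $\Box_{\s{start}_h,\s{chk}}\s{win}\land
  \Box_{\s{quit},\s{go}_h}\s{win}\land
  \neg\can C{\{\s{chk},\s{go}_h\}}\F\s{win}$ for all $h\in H_\kappa$;
\item[(C2)] $\Box_{\s{start}_*,\s{go}_*}\s{sel}_{\kappa,0}$, and
  $\Box_{\s{start}_h,\s{go}_h}\s{conf}_h$ for all
  $h\in\Z_4\setminus\{\kappa\}$;
\item[(C3)] $\Box_{e,\s{go}_\kappa}(\s{win}\lor
  \bigvee_{\kappa'\neq\kappa}\s{conf}_{\kappa'})$ for all
  $e\in E_\kappa$;
\item[(C4)] $\neg\can{\{P_0,P_1\}}{E_B}\X\neg\s{bad}$ for all
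  $B\in\Z_4$.
\end{itemize}
At states satisfying $\s{sel}_{\kappa,l}$ with $l<d$:
\begin{itemize}
\item[(S)] for $b=0,1$, every outcome of $(b,\s{go}_*)$ satisfies
  $\s{sel}_{\kappa,l+1}$, has the same bits $c_1,\dots,c_l$, and has
  $c_{l+1}=b$.
\end{itemize}
At states satisfying $\s{sel}_{\kappa,d}$:
\begin{itemize}
\item[(L1)] $\lambda$ is a literal of clause~$c$ of~$\Phi_\kappa$;
\item[(L2)] $\Box_{e,\s{go}_*}(\s{win}\lor
  \bigvee_{\kappa'}\s{conf}_{\kappa'})$ for all $e\in E(\lambda)$;
\item[(L3)] $\can{P_\beta}{E_B}\G\neg\s{bad}$, where $B$ and~$\beta$ are
  the block and sign of~$\lambda$.
\end{itemize}
Each condition can be written as polynomially many implications with
propositional premisses. Agent~$N$ is free in every quantifier.

Condition (C1) is the return test. Against $\s{chk}$, the coalition wins
by playing $\s{start}_h$. Against $\s{go}_h$, it can still win by
playing $\s{quit}$ later, but not at the state where it has already
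chosen $\s{start}_h$.

\begin{lemma}\label{lem:read}
If $\chi$ is satisfiable, then $\Phi$ is sustainable.
\end{lemma}
\begin{proof}
Consider only states reachable from a state satisfying~$\chi$. Write
$y\Rightarrow_{e,h}x$ if the following holds at~$y$: when $K$ plays~$e$
and $L$ plays $\s{go}_h$, then for all moves of $P_0$ and~$P_1$, some
move of~$N$ yields~$x$. Let $x\models\s{conf}_\kappa$. We claim:
\begin{itemize}
\item[(a)] For every~$c$ there is a state $y\models\s{sel}_{\kappa,d}$,
  holding the number~$c$ and some literal~$\lambda$, such that
  $y\Rightarrow_{e,*}x$ for all $e\in E(\lambda)$.
\item[(b)] For every $h\in\Z_4\setminus\{\kappa\}$ there is a state
  $y\models\s{conf}_h$ such that $y\Rightarrow_{e,h}x$ for all
  $e\in E_h$.
\end{itemize}

Suppose that (a) fails for~$c$. Then at each $\s{sel}_{\kappa,d}$-state
holding~$c$ and a literal~$\lambda$, the coalition~$C$ has a joint move
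in which $K$ plays some $e\in E(\lambda)$, and which avoids~$x$ against
$\s{go}_*$. Let $C$ play these moves. Further, let $K$ play
$\s{start}_*$ at~$x$, play $\s{quit}$ at all other $\s{conf}$-states,
and play the $(l+1)$-st bit of~$c$ at $\s{sel}_{\kappa,l}$-states with
$l<d$. Against $\s{chk}$, this strategy reaches $\s{win}$ in one step.
Against $\s{go}_*$, it reaches a $\s{sel}_{\kappa,d}$-state holding~$c$,
by (C2) and~(S). By (L2), the next state satisfies $\s{win}$ or is a
$\s{conf}$-state other than~$x$, where $\s{quit}$ wins. This
contradicts~(C1).

Suppose that (b) fails for~$h$. At each $\s{conf}_h$-state, let $C$ play
a joint move in which $K$ plays some $e\in E_h$, and which avoids~$x$
against $\s{go}_h$. Let $K$ play $\s{start}_h$ at~$x$, and $\s{quit}$ at
the remaining $\s{conf}$-states. Again this wins against $\s{chk}$.
Against $\s{go}_h$, by (C2) and~(C3), the state after two steps
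satisfies $\s{win}$ or is a $\s{conf}_{\kappa'}$-state other than~$x$
with $\kappa'\neq h$. There $\s{quit}$ wins, since $h\in H_{\kappa'}$.
This contradicts~(C1).

Say that a literal~$\lambda$ of sign~$\beta$ is \emph{stored} at a state
if $\can{P_\beta}{E(\lambda)}\G\neg\s{bad}$ holds there. If $\lambda$ is
stored at~$y$ and $y\Rightarrow_{e,h}x$ for all $e\in E(\lambda)$, then
$\lambda$ is stored at~$x$ by the same strategy~$\sigma$. Indeed,
prefixing~$y$ to a $(\sigma,e)$-play from~$x$ gives a $(\sigma,e)$-play
from~$y$.

By (a), (L1) and~(L3), every clause of~$\Phi_\kappa$ therefore has a
literal stored at~$x$. Two complementary literals of a block~$B$ cannot
both be stored at~$x$: by~\eqref{eq:cover}, the first moves of the two
strategies would together avoid $\s{bad}$ against every $e\in E_B$,
contradicting~(C4). So the literals stored at~$x$ form an
assignment~$\eta^x$ that satisfies~$\Phi_\kappa$.

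For $h$ and~$y$ as in~(b), every literal of block~$h$ stored at~$y$ is
stored at~$x$, so $\eta^x_h=\eta^y_h$. Hence
$Q=\{\eta^x_\kappa\mid\kappa\in\Z_4,\ x\models\s{conf}_\kappa\}$
witnesses sustainability.
\end{proof}

\begin{lemma}\label{lem:build}
If $\Phi$ is sustainable, then $\chi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $Q$ be a witness. We use the following states, labelled in the
evident way:
\begin{itemize}
\item $\s{conf}(\kappa,\eta)$, where $\eta$ satisfies~$\Phi_\kappa$ and
  has all four words in~$Q$;
\item $\s{sel}(\kappa,c')$, where $c'$ is a bit string of length less
  than~$d$;
\item $\s{sel}(\kappa,c,\lambda)$, where $\lambda$ is a literal of
  clause~$c$ of~$\Phi_\kappa$;
\item sinks $z_{\s{win}}$ and $z_{\s{bad}}$, the only states satisfying
  $\s{win}$ and $\s{bad}$, respectively, and a sink~$z$ without atoms.
\end{itemize}
For all $q\in Q$ and~$\kappa$ there is a state $\s{conf}(\kappa,\eta)$
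with $\eta_\kappa=q$.

The moves of $K$ and~$L$ are their names. Agent $P_\beta$ always has a
dummy move, whose code~$E$ we take to be empty. At
$\s{conf}(\kappa,\eta)$ it can also play any literal of sign~$\beta$
that is true under~$\eta$. We write $m_\beta$ for its move. The table
lists the outcomes. Where there are several, $N$ chooses among them. All
other joint moves at non-sink states lead to~$z$.

\begin{center}\small
\begin{tabular}{lll}
\hline
state&moves of $K,L$&outcomes\\\hline
$\s{conf}(\kappa,\eta)$
 &$(\s{start}_h,\s{chk})$ or $(\s{quit},\s{go}_h)$, $h\in H_\kappa$
 &$z_{\s{win}}$\\
&$(\s{start}_*,\s{go}_*)$&$\s{sel}(\kappa,\varepsilon)$\\
&$(\s{start}_h,\s{go}_h)$, $h\in\Z_4\setminus\{\kappa\}$
 &$\s{conf}(h,\eta')$ with $\eta'_h=\eta_h$\\
&$(e,\s{go}_\kappa)$, $e\in E_\kappa$
 &$z_{\s{win}}$; $\s{conf}(\kappa',\eta')$ with $\kappa'\neq\kappa$,
  $\eta'_\kappa=\eta_\kappa$\\
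&$(e,\s{chk})$, $e\in\bigcup_BE_B\setminus(E(m_0)\cup E(m_1))$
 &$z_{\s{bad}}$\\
$\s{sel}(\kappa,c')$&$(b,\s{go}_*)$, $b\in\{0,1\}$, if $|c'b|<d$
 &$\s{sel}(\kappa,c'b)$\\
&$(b,\s{go}_*)$, $b\in\{0,1\}$, if $|c'b|=d$
 &$\s{sel}(\kappa,c'b,\lambda)$ with $\lambda$ in clause $c'b$\\
$\s{sel}(\kappa,c,\lambda)$&$(e,\s{go}_*)$, $e\in E(\lambda)$
 &$z_{\s{win}}$; $\s{conf}(\kappa',\eta')$ with
  $\eta'\models\lambda$\\\hline
\end{tabular}
\end{center}

Conditions (C2), (C3), (S), (L1), (L2) and the first two conjuncts
of~(C1) are immediate. Condition (C4) follows from~\eqref{eq:cover},
since $\eta$ does not satisfy complementary literals.

For (L3) at $\s{sel}(\kappa,c,\lambda)$ with $\lambda=(B,a,\beta)$, let
$P_\beta$ play~$\lambda$ wherever it is available. Against
$e\in E_B\setminus E(\lambda)$, the play goes to~$z$. Against
$e\in E(\lambda)$, it continues through $\s{conf}$-states and sinks
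only. The first $\s{conf}$-state satisfies~$\lambda$, and every step
between $\s{conf}$-states preserves block~$B$. So $P_\beta$
plays~$\lambda$ at each of them, and $z_{\s{bad}}$ is never reached.

It remains to check the last conjunct of~(C1) at
$x=\s{conf}(\kappa,\eta)$. Let $h\in H_\kappa$, and fix a strategy
for~$C$. At~$x$, the move $\s{quit}$ leads to~$z$ against $\s{chk}$, and
every other move of~$K$ except $\s{start}_h$ leads to~$z$ against
$\s{go}_h$. So assume that $K$ plays $\s{start}_h$ at~$x$, and let $L$
play $\s{go}_h$.

If $h\in\Z_4$, the play moves to some $\s{conf}(h,\eta')$. From there,
it either goes to~$z$, or $N$ can return to~$x$. If $h=*$, the play
either goes to~$z$, or $K$ spells out a clause number. Then $N$ picks a
literal of that clause that is true under~$\eta$. From there, again, the
play either goes to~$z$, or $N$ can return to~$x$. The strategy is
history-free, so a return can be repeated forever. In every case some
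play avoids $\s{win}$.
\end{proof}

Lemmas \ref{lem:sust}--\ref{lem:build} and the time hierarchy theorem
give the main lower bound.

\begin{theorem}\label{thm:2exp}
Satisfiability of admissible formulae is \EET-hard, and hence not in
\ET. This holds for five agents and without any grand quantifiers.
\end{theorem}

\section{Tame Satisfiability}\label{sec:tame}

We now show that Lemma~\ref{lem:conexp} is optimal for tame formulae.
The idea is to give fresh names, called tags, to the strategies that
witness formulae $\can CO\psi$. A model may need a very large number of
tags, but each state will need only polynomially many.

Fix a tame formula~$\chi$. By Lemma~\ref{lem:pos}, we may assume that
every subformula $\dual CO\psi$ has a free agent. From now on, $M_j$
contains only the names of~$j$ that occur in~$\chi$. Polynomial and
exponential bounds refer to $|\chi|+|\Sigma|$, and we write
$[n]=\{1,\dots,n\}$.

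\subsection*{Profiles and Arenas}

A \emph{type} is a set~$t$ of subformulae of~$\chi$ that contains
neither~$\bot$ nor two complementary literals, contains both conjuncts
of each of its conjunctions, and contains a disjunct of each of its
disjunctions. The subformulae true at a state~$w$ form a type $\tp(w)$.
We say that
\begin{itemize}
\item $\alpha\U\beta$ is \emph{done} at~$t$ if $\beta\in t$, and
  \emph{open} at~$t$ if $\alpha\in t$ and $\beta\notin t$;
\item $\alpha\R\beta$ is \emph{done} at~$t$ if $\alpha,\beta\in t$, and
  \emph{open} at~$t$ if $\beta\in t$ and $\alpha\notin t$.
\end{itemize}
A finite or infinite sequence $t_0t_1\dots$ of types \emph{fulfils}
$\X\phi$ if $t_1$ exists and contains~$\phi$. It fulfils an until or
release goal if the goal is done at some~$t_k$ and open at all earlier
types. An infinite sequence also fulfils a release goal that is open
throughout. Thus a play satisfies a goal iff its sequence of types
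fulfils it.

A \emph{vote} is a partial function~$m$ on~$\Sigma$ with $m(j)$ in the
disjoint union of $M_j$ and~$\Q$. Its rational values are \emph{tags}.
For $i\in\Q$, let $i^C$ be the vote with domain~$C$ and constant
value~$i$. A \emph{promise} is a pair $(i^C\cup o,\psi)$, where
$\can CO\psi$ is a subformula of~$\chi$ and $o\in O$. Informally, it
says that all plays following the vote satisfy~$\psi$.

\begin{defn}
A \emph{profile} $r=(t,\Pi,\Delta)$ consists of a type~$t$, a set~$\Pi$
of promises, and a set $\Delta\subseteq\Pi$ of \emph{marked} until
promises, such that:
\begin{itemize}
\item[(P1)] for each $\can CO\psi\in t$ there is $i\in\Q$ with
  $(i^C\cup o,\psi)\in\Pi$ for all $o\in O$;
\item[(P2)] the goal of each until or release promise in~$\Pi$ is done
  or open at~$t$;
\item[(P3)] at most $|\chi|(|\Sigma|+1)$ tags occur in~$\Pi$.
\end{itemize}
A \emph{node}~$u$ is a profile~$\bar u$ together with a \emph{rank}
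in~$\Q$ for each of its until promises. We also use a profile on its own
as a \emph{root}, and then give its until promises the rank~$\infty$.

Let $u$ be a root or a node, $u'$ a node, and $m$ a vote. We write
$u\to_mu'$ if the following holds for every promise $(s,\psi)$ of~$u$
with $s\subseteq m$.
\begin{itemize}
\item If $\psi=\X\phi$, then $\phi$ is in the type of~$u'$.
\item If $\psi$ is open at the type of~$u$, then $(s,\psi)$ is a promise
  of~$u'$. If moreover $\psi$ is an until goal, then the promise has
  strictly smaller rank in~$u'$ than in~$u$, and it is marked in~$u'$ if
  it is marked in~$u$.
\end{itemize}
\end{defn}

Deleting from~$m$ the tags that do not occur in~$u$ does not change the
$m$-successors of~$u$. A set of profiles is \emph{symmetric} if it is
closed under permutations of the tags. By (P3), a profile has
polynomially many promises, and there are exponentially many profiles up
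to such permutations. So a symmetric set can be stored as a list of
exponential length.

\begin{defn}
Let $\cX$ be symmetric, and let $A\subseteq\Q$ contain the tags of a
profile~$r$. The \emph{arena} $\cA_A(r,\cX)$ consists of the root~$r$
and all nodes~$u$ with $\bar u\in\cX$ whose tags and ranks lie in~$A$.

Let $\delta=\dual CO\psi$. A \emph{plan}~$\pi$ for~$C$ assigns to each
element~$u$ of the arena a vote whose domain is contained in~$C$ and
whose tags occur in~$u$. An \emph{$o$-path} is a finite or infinite
sequence $r=u_0,u_1,\dots$ in the arena with
$u_k\to_{\pi(u_k)\cup o}u_{k+1}$ at each step. The plan
\emph{blocks}~$\delta$ if there is no $o$-path, for any $o\in O$, whose
types fulfil~$\psi$.

We put $r\in\Pre(\cX)$ if
\begin{itemize}
\item[(i)] for every vote~$m$ there is a node~$u$ with $\bar u\in\cX$
  and $r\to_mu$; and
\item[(ii)] for every $\delta=\dual CO\psi$ in the type of~$r$ there is
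  a finite~$A$ such that no plan on $\cA_A(r,\cX)$ blocks~$\delta$.
\end{itemize}
\end{defn}

A blocking plan restricts to a blocking plan on any smaller arena. Hence
$\Pre$ is a monotone operator on symmetric sets. Moreover, if $A$
witnesses~(ii), then so does every finite~$A'$ that contains the tags
of~$r$ and has $|A'|\ge|A|$. To see this, embed the first arena into the
second, using an injection that fixes the tags of~$r$ on tags, and a
monotone injection on ranks.

For a profile~$r$ without marks, let $r^!$ be the result of marking all
its until promises. If $r$ has marks, put $r^!=r$. On the finite lattice
of symmetric sets, define
\begin{gather*}
\Op(\cY,\cX)=\{r\text{ without marks}\mid r^!\in\Pre(\cY)\}\cup
 \{r\text{ with marks}\mid r\in\Pre(\cX)\},\\
\Good=\nu\cY.\,\mu\cX.\,\Op(\cY,\cX).
\end{gather*}

\subsection*{Soundness and Completeness}

\begin{lemma}[Soundness]\label{lem:sound}
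If $\chi$ is satisfiable, then $\chi$ is in the type of some profile in
$\Good$.
\end{lemma}
\begin{proof}
Fix a model of~$\chi$ with state set~$W$, and list the strategies
of~$\Sigma$ as $\tau^1,\dots,\tau^\ell$. For a vote~$m$ with tags
in~$[\ell]$, moves \emph{follow}~$m$ if each agent~$j$ in the domain
of~$m$ plays according to the name $m(j)$, or according to
$\tau^{m(j)}$ if $m(j)$ is a tag.

A promise $(s,\psi)$ with tags in~$[\ell]$ \emph{holds} at a state~$v$
if all plays from~$v$ that follow~$s$ satisfy~$\psi$. If in addition
$\psi=\alpha\U\beta$, then its \emph{delay} at~$v$ is the maximum, over
these plays, of the first position satisfying~$\beta$. The delay is less
than~$|W|$, since otherwise a cycle could be repeated to avoid~$\beta$
forever.

A profile is \emph{true} at~$v$ if its type is $\tp(v)$ and its promises
hold at~$v$. For $h\ge0$, let $\cT_h$ be the symmetric closure of the
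set of profiles that are true at some state at which all their marked
promises have delay less than~$h$. We will prove
\begin{equation}\label{eq:transfer}
\cT_{h+1}\subseteq\Pre(\cT_h).
\end{equation}

This suffices, as follows. Put $\cT=\bigcup_h\cT_h$. Then
$\cT\subseteq\Pre(\cT)$, and $\cT$ is closed under $r\mapsto r^!$.
Profiles in~$\cT_0$ have no marks. Hence
$\cT_0\subseteq\Op(\cT,\emptyset)$ and
$\cT_{h+1}\subseteq\Op(\cT,\cT_h)$. It follows that
$\cT\subseteq\mu\cX.\,\Op(\cT,\cX)$, and so $\cT\subseteq\Good$. For
each state~$v$, choose a witnessing strategy for each formula
$\can CO\psi$ in $\tp(v)$. This gives a set~$\Pi_v$ of promises, with at
most~$|\chi|$ tags, such that $(\tp(v),\Pi_v,\emptyset)$ is a profile
true at~$v$. One of these profiles contains~$\chi$ in its type.

\paragraph{Views}
To prove~\eqref{eq:transfer}, let $r$ be true at~$w$, with all marked
delays at most~$h$. Put $A=\{0,\dots,\max(\ell,|W|)\}$. Suppose that
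$\Pi$ is a set of promises that hold at~$v$ and use at most
$|\chi||\Sigma|$ tags. Let $\s{view}(v,\Pi)$ be the node with type
$\tp(v)$ and promises $\Pi_v\cup\Pi$, whose ranks are the delays at~$v$,
and in which exactly the until promises of delay less than~$h$ are
marked. It belongs to $\cA_A(r,\cT_h)$. We call such nodes \emph{views}
of~$v$, and we also count the root~$r$ as a view of~$w$.

For a view~$u$ and a vote~$m$, let $\Pi(u,m)$ be the set of promises
$(s,\psi)$ of~$u$ with $s\subseteq m$ and $\psi$ open at~$u$. These use
at most~$|\Sigma|$ tags. We have:
\begin{itemize}
\item[$(\dagger)$] Let $u$ be a view of~$v$, and let a joint move
  following~$m$ lead from~$v$ to~$v'$. Then the promises in $\Pi(u,m)$
  hold at~$v'$, and $u\to_mu'$ for every view $u'=\s{view}(v',\Pi)$ with
  $\Pi\supseteq\Pi(u,m)$.
\end{itemize}
Indeed, let $(s,\psi)$ be a promise of~$u$ with $s\subseteq m$.
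Prefixing~$v$ to a play from~$v'$ that follows~$s$ gives a play from~$v$
that follows~$s$. So if $\psi=\X\phi$, then $v'\models\phi$, and if
$\psi$ is open, then the promise holds at~$v'$. The delay of an open
until promise decreases strictly. If the promise is marked in~$u$, then
its delay at~$v$ is at most~$h$, so it is marked in~$u'$.

Condition (i) follows from~$(\dagger)$. For (ii), let
$\delta=\dual CO\psi\in\tp(w)$, and suppose that a plan~$\pi$
blocks~$\delta$ on $\cA_A(r,\cT_h)$. We show that
$w\models\can CO\neg\psi$, a contradiction. By tameness, the following
three cases are exhaustive.

\paragraph{Next-step goals}
Let $\psi=\X\phi$, and let $C$ follow $\pi(r)$ at~$w$. By $(\dagger)$,
each resulting successor against $o\in O$ has a view~$u$ such that $r,u$
is an $o$-path. So that successor violates~$\phi$.

\paragraph{No disjunction}
Let $O=\{o\}$. The coalition maintains a view~$u_k$ of the current
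state~$v_k$, starting with $u_0=r$. It follows $\pi(u_k)$, and then sets
$u_{k+1}=\s{view}(v_{k+1},\Pi(u_k,\pi(u_k)\cup o))$. By $(\dagger)$, the
views form an $o$-path, so the play violates~$\psi$. Now apply
Lemma~\ref{lem:pos}.

\paragraph{Until goals}
Here we must choose one view per state that serves all $o\in O$. Call
$\Pi$ an \emph{$o$-request at~$v$} if there is an $o$-path, with $\psi$
open throughout, that ends in a view~$u$ of some state~$v^-$, such that
for $m=\pi(u)\cup o$ we have $\Pi=\Pi(u,m)$ and a joint move
following~$m$ leads from~$v^-$ to~$v$.

Put $u(w)=r$. For $v\neq w$, choose an $o$-request~$\Pi_o$ at~$v$ for
each $o\in O$ that has one, and put $u(v)=\s{view}(v,\bigcup_o\Pi_o)$.
This is defined because the requests hold at~$v$ and use at most
$|O||\Sigma|$ tags in total. Let $\sigma$ be a strategy for~$C$ that
follows $\pi(u(v))$ at each state~$v$.

Let $v_0v_1\dots$ be a $(\sigma,o)$-play from~$w$. We claim that if
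$\psi$ is open at $v_0,\dots,v_{k-1}$, then some $o$-path ends in
$u(v_k)$ and has $\psi$ open before its last element. We use induction
on~$k$. If $v_k=w$, the one-element path will do. Otherwise $k>0$, and
the path to $u(v_{k-1})$ shows that there is an $o$-request at~$v_k$. So
some~$\Pi_o$ was chosen at~$v_k$. By $(\dagger)$, the path that
defines~$\Pi_o$ extends to $u(v_k)$, which proves the claim. Since $\pi$
blocks~$\delta$, the goal~$\psi$ is not done at any such~$v_k$. So the
play violates~$\psi$.
\end{proof}

The last case restarts the plan whenever the play returns to~$w$. This
is harmless when the coalition only has to avoid an event. It would be
unsound if the coalition had to reach one, and Section~\ref{sec:reach}
exploits that difference.

\begin{lemma}[Completeness]\label{lem:complete}
If $\chi$ is in the type of some profile in $\Good$, then $\chi$ is
satisfiable.
\end{lemma}
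\begin{proof}
Put $\cX_0=\emptyset$ and $\cX_{k+1}=\Op(\Good,\cX_k)$, so that
$\Good=\bigcup_k\cX_k$. The \emph{level} of $r\in\Good$ is the least~$k$
with $r\in\cX_k$. Put $\cX(r)=\cX_{k-1}$ if $r$ has marks and level~$k$,
and $\cX(r)=\Good$ if $r$ has no marks. Then $r^!\in\Pre(\cX(r))$.

Up to permutations of tags there are finitely many profiles. So we can
choose~$n$ such that every profile has a copy with tags in~$[n]$, and
for every $r\in\Good$ with tags in~$[n]$, both (i) and~(ii) are
witnessed in $\cA_{[n]}(r^!,\cX(r))$. For the rest of the proof, all
tags, and all ranks of nodes, lie in~$[n]$.

\paragraph{The structure}
The states are the pairs $(r,u)$ of a profile $r\in\Good$ and a node~$u$
with $\bar u\in\Good$. The atoms true at $(r,u)$ are those in the type
of~$u$. A vote~$m$ \emph{permits} two kinds of steps from $(r,u)$:
\begin{itemize}
\item an \emph{inner step} to $(r,u')$, if $u\to_mu'$ and
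  $\bar u'\in\cX(r)$;
\item an \emph{outer step} to $(\bar u,u')$, if $\bar u^!\to_mu'$ and
  $\bar u'\in\cX(\bar u)$.
\end{itemize}
By (i), every vote permits some outer step.

Identify the finite set~$W$ of states with $\Z_{|W|}$. A move of
agent~$j$ is a pair whose first entry is a name in~$M_j$, a tag, or an
abstention, and whose second entry is in $\Z_{|W|}$. The name~$a$
denotes the move $(a,0)$. The first entries of a joint move form a vote.
The outcome is the sum of the second entries if the vote permits a step
to that state. Otherwise it is some fixed state to which the vote
permits a step.

We show by induction on~$\phi$ that $(r,u)\models\phi$ whenever $\phi$
is in the type of~$u$. The propositional cases are clear. In the other
cases, the induction hypothesis implies that a play satisfies a goal if
the types of its nodes fulfil that goal.

\paragraph{The case $\can CO\psi$}
Take $i$ from~(P1), and let every agent in~$C$ always play $(i,0)$.
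Consider a resulting play against $o\in O$. Each of its votes extends
$s=i^C\cup o$. For a next-step goal we are finished. Otherwise the
promise $(s,\psi)$ is passed on as long as $\psi$ is open. By (P2), the
goal is therefore open until it is done, or open forever. It remains to
exclude the second possibility for until goals.

In that situation the rank of the promise decreases at every inner step,
so there are infinitely many outer steps. Let $u_1,u_2,\dots$ be the
nodes from which they are taken. Then $\bar u_{k+1}\in\cX(\bar u_k)$ for
all~$k$, so the level decreases from $\bar u_k$ to $\bar u_{k+1}$
whenever $\bar u_k$ has marks. Hence infinitely many~$\bar u_k$ have no
marks. But the outer step from the first such node marks $(s,\psi)$, and
the promise then stays marked forever. This is a contradiction.

\paragraph{The case $\dual CO\psi$}
Let $\sigma$ be a strategy for~$C$. We define a plan on
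$\cA_{[n]}(\bar u^!,\cX(\bar u))$. At the root, take the vote
of~$\sigma$ at $(r,u)$. At a node~$u'$, take the vote of~$\sigma$ at
$(\bar u,u')$. In both cases delete the tags that do not occur in the
root or node concerned.

By (ii), there are $o\in O$ and an $o$-path that fulfils~$\psi$. This
path corresponds to an outer step from $(r,u)$ followed by inner steps,
or to no step at all. Each of these steps is permitted when $C$
plays~$\sigma$, the committed agents play~$o$, and the free agents
abstain. A free agent exists, and can select the step through its second
entry. Extending the path arbitrarily if it is finite, we obtain a
$(\sigma,o)$-play that satisfies~$\psi$.
\end{proof}

\subsection*{Certificates of Unsatisfiability}

The definition of $\Pre$ quantifies over arenas of unbounded size. The
next lemma removes this quantifier.

\begin{lemma}\label{lem:cert}
Given a profile~$r$ and a symmetric set~$\cX$, the statement
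$r\notin\Pre(\cX)$ can be verified in non-deterministic exponential
time.
\end{lemma}
\begin{proof}
Condition (i) can be decided by enumeration. Only votes over the names
and the tags of~$r$ matter, a successor needs only polynomially many
further tags, and its ranks are irrelevant.

For (ii), guess the formula $\delta=\dual CO\psi$ at which it fails. We
may assume that the set~$A_0$ of tags of~$r$ consists of negative
integers. For $B\subseteq\Q_{>0}$, write
$\cA(B)=\cA_{A_0\cup B}(r,\cX)$. We must verify that $\delta$ can be
blocked on $\cA(B)$ for every finite~$B$.

Let $\Gamma$ be the group of increasing bijections of~$\Q_{>0}$. It acts
on positive tags and ranks, fixes the root, and preserves the transition
relation. The \emph{support} of a node is the set of positive numbers
occurring in it. Its size has a polynomial bound~$d$.

A plan~$\pi$ on $\cA(\Q_{>0})$ is \emph{invariant} if $\pi(gu)=g\pi(u)$
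for all $g\in\Gamma$. Every node can be moved by~$\Gamma$ to a unique
node whose support is~$[k]$ for some $k\le d$, and the map that does so
is unique on the support. Also, $\pi(u)$ uses only tags of~$u$. So
invariant plans correspond exactly to choices of votes at the root and
at these exponentially many nodes. We claim:
\begin{itemize}
\item[$(\ddagger)$] $\delta$ can be blocked on $\cA(B)$ for every
  finite~$B$ iff a single invariant plan blocks~$\delta$ on $\cA(B)$ for
  every finite~$B$.
\end{itemize}

Only the forward direction needs proof. Let $n\ge d$, and take a
blocking plan~$\pi$ on $\cA(B)$ for a large finite~$B$. For
$S\subseteq B$ of size $k\le d$, choose $g\in\Gamma$ mapping $[k]$
onto~$S$. Colour~$S$ by the function $u\mapsto g^{-1}\pi(gu)$ on the
nodes with support~$[k]$. The set of possible colours is finite and does
not depend on~$B$. By Ramsey's theorem, a large enough~$B$ has an
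$n$-element subset~$B'$ in which the colour of a set depends only on its
size. On $\cA(B')$, the plan~$\pi$ agrees with an invariant plan. By
invariance, that plan blocks~$\delta$ on $\cA(B'')$ whenever
$|B''|\le n$. There are finitely many invariant plans, so one of them
works for all~$n$. This proves~$(\ddagger)$.

We now guess an invariant plan~$\pi$. For each $o\in O$, we have to
check that no $o$-path in $\cA(\Q_{>0})$ with finitely many distinct
nodes fulfils~$\psi$. For a next-step goal, we inspect one node from
each $\Gamma$-orbit. For other goals, write $u\leadsto u'$ if $\psi$ is
open at~$u$ and $u\to_{\pi(u)\cup o}u'$. A path of the forbidden kind
exists iff there is~$u$ with $r\leadsto^*u$ such that either $\psi$ is
done at~$u$, or $\psi$ is a release goal and $u\leadsto^+u$.

The relation~$\leadsto$ is a union of $\Gamma$-orbits of pairs. Each
orbit of pairs or triples has a representative whose supports are
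contained in~$[3d]$, so there are exponentially many orbits. To
compute~$\leadsto^+$, start with the orbits in~$\leadsto$. Then, for
each representative triple $(u,u',u'')$, add the orbit of $(u,u'')$ if
those of $(u,u')$ and $(u',u'')$ are present, and repeat until nothing
changes. This takes exponential time, and the condition above can be
read off the result.
\end{proof}

\begin{theorem}\label{thm:tame}
For each fixed set of at least three agents, satisfiability of tame
formulae is \coNET-complete, and so is satisfiability of tame admissible
formulae. The upper bound also holds if $\Sigma$ is part of the input.
\end{theorem}
\begin{proof}
Hardness is Lemma~\ref{lem:conexp}, with any further agents left free.

To verify that $\chi$ is unsatisfiable, guess a strictly descending
chain $\cY_0\supsetneq\dots\supsetneq\cY_k$ of symmetric sets, where
$\cY_0$ contains all profiles and no profile in~$\cY_k$ has~$\chi$ in
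its type. The chain has at most exponential length. For each $i<k$,
verify
\[
\Op(\cY_i,\cY_{i+1})\subseteq\cY_{i+1}
\]
by one application of Lemma~\ref{lem:cert} for each profile outside
$\cY_{i+1}$, up to permutations of tags.

Suppose that all checks succeed. Then $\Good\subseteq\cY_i$ implies
$\Good\subseteq\mu\cX.\,\Op(\cY_i,\cX)\subseteq\cY_{i+1}$. So
$\Good\subseteq\cY_k$, and $\chi$ is unsatisfiable by
Lemma~\ref{lem:sound}. Conversely, if $\chi$ is unsatisfiable, then by
Lemma~\ref{lem:complete} the approximants of the greatest fixpoint
$\Good$ form such a chain.
\end{proof}

\section{Conclusions}

The \ET{} bound of~\cite{HSP} does not extend to strategy disjunction
that is resolved once per play. Over finite structures and history-free
strategies, a single binary disjunction in a negated safety goal makes
satisfiability \coNET-hard, and this is optimal for all tame formulae.
Neither condition in the definition of tameness can be dropped. Negated
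disjunctive reachability goals give \EET-hardness, and negated
disjunctive grand quantifiers give undecidability.

We have no upper bound to match Theorem~\ref{thm:2exp}. Whether
satisfiability is decidable for all admissible formulae remains open.
Our lower bounds also use history-freeness essentially, so they say
nothing about coalitions with perfect recall.

\end{document}
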